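# Oblivious SHAP Values for Decision Trees by Relabelling: A Short Proof of the `XorSHAP` Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHAP values explain a prediction by dividing it among the input features. Jetchev and Vuille proved that the path-dependent SHAP values of a secret shared ensemble of $T$ full binary trees of depth $D$ on $M$ features can be computed data-obliviously with $O(T\widetilde M D2^D)$ multiplications, where $\widetilde M=\max(M,2^D)$. We give a short proof of their theorem. We replace the feature at each split node by the level at which that feature first occurs on the path from the root. The relabelled tree has at most $D$ features, so the definition of the Shapley value can be applied as it stands, with public coefficients. Apart from linearity, the only fact needed about this value is that null players can be deleted. The proof covers nodes of cover zero and saves a factor $D$. In the same model (exact arithmetic on shares, semi-honest parties, full threshold), it uses $O(T\widetilde M2^D)$ additions and multiplications and $O(T2^D)$ comparisons, divisions and index conversions.

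**Keywords:** explainable AI, SHAP values, decision trees, secure multiparty computation, data-oblivious algorithms

## 1 Introduction

### 1.1 Motivation

The SHAP value of a feature is its Shapley value [Sha53] in a game built from a model and a sample. For a tree model, this game is a sum of one game per leaf, and each of these involves only the features on the path to that leaf. This is why algorithms such as `TreeSHAP` [LEL18] are fast.

In Secure Multiparty Computation (SMPC) the model is secret, and the sequence of operations must not depend on it. A path may test a feature several times, so even the number of players in a leaf's game is secret, and the Shapley weights depend on that number.

Jetchev and Vuille overcame this difficulty with `XorSHAP` [JV23, Theorem 2 and §4]. Their proof starts from a formula of Yang [Yan21] and sorts the characteristic vector of the features of each path. It then introduces a special order on a power set, selects a column from a table of weights obliviously, and masks out the unwanted features and subsets. It also uses inverse cover ratios, and it needs a separate notion of consistent path for nodes of cover zero.

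### 1.2 Our contributions

We show that the number of players never has to be determined. Label each split node by the first level at which its feature is tested on the path from the root. A path testing the features $7,3,7,5$ receives the labels $1,2,1,4$. The game of its leaf becomes a game on $\{1,2,3,4\}$ in which player $3$ is null and the other players keep their Shapley values.

Every leaf now has the same public set of $D$ players. We tabulate the relabelled tree on all $2^D$ coalitions and apply the definition of the Shapley value. This gives:

- a formula for the SHAP values that uses only public Shapley weights (Theorem 1);
- an oblivious algorithm for secret shared full binary trees with $O(T\widetilde M2^D)$ additions and multiplications, and $O(T2^D)$ comparisons, divisions and index conversions (Theorem 2).

The assumptions are those of [JV23] and are recalled in Section 2.3. No sorting or oblivious permutation is used. Nodes of cover zero change only the coefficients fed to the algorithm. For completeness, we also derive the particular identity displayed in [JV23, Theorem 2].

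### 1.3 Prior art

The only earlier oblivious treatment that we know is [JV23]. In plaintext, the shortest derivations that we know are those behind `TreeGrad-Shap` [LYL26], `Quadrature-TreeSHAP` [WMY26] and `QuadraSHAP` [MRS+26], which build on `Linear TreeShap` [YXBR22]. They proceed in four steps:

1. merge repeated splits into one factor per feature;
2. express the Shapley value of the resulting product by Owen's integral [Owe72];
3. bound the degree of the integrand and apply a quadrature rule;
4. share the products that omit one factor.

A privacy-preserving version needs these steps together with an oblivious implementation of the merging (see Remark 3). Our proof replaces all four by a renaming of players, and it derives no formula for the Shapley value of a product. The price is an enumeration of $2^D$ coalitions, which the bound of [JV23] already allows.

Several ingredients are known. Lemma 1 is the classical carrier, or "null player out", property [Sha53, DH99]. Its use at each leaf is standard [LEL18, Yan21], and its proof by random orders appears, for instance, in [Guh26, §3.1]. Padding with null players underlies the scale invariance in [YXBR22], which also collects leaf contributions by subtree sums. The set $\mathcal R_\ell$ of [JV23] is a padding too, although its extra elements are then masked out. Trees that test a single feature on each level are treated in [FMKK23].

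The closest idea is in `Woodelf-HD` [WNB26]. Following [MFH22], it merges repeated splits. It numbers the distinct features of a path in order of appearance and stores separate tables for each possible number of them. What we add is to leave the level of a repeated split in place as a null player, so that the player set and the weights are public.

### 1.4 Organization of the paper

Section 2 fixes the games and the model of computation. Section 3 proves the formula and gives the algorithm, and Section 4 counts its operations.

## 2 Background and Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\mathbf 1[P]$ for the truth value of a statement $P$. The expression $(P\ ?\ y:y')$ equals $y$ if $P$ holds and $y'$ otherwise.

### 2.1 Background on Shapley values

A *game* on a finite set $N$ is a function $v$ from the subsets of $N$ to $\mathbb R$. The Shapley value of $i\in N$ is

$$\mathrm{Sh}_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(|N|-1-|S|)!}{|N|!}\,\bigl(v(S\cup\{i\})-v(S)\bigr).\tag{1}$$

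It is linear in $v$ and does not depend on the names of the players. A set $F\subseteq N$ *carries* $v$ if $v(S)=v(S\cap F)$ for all $S$. We write $v|_F$ for the game on $F$ obtained by restriction.

**Lemma 1.** *If $F$ carries $v$, then $\mathrm{Sh}_i(v)=\mathrm{Sh}_i(v|_F)$ for $i\in F$, and $\mathrm{Sh}_i(v)=0$ for $i\notin F$.*

*Proof.* Order $N$ uniformly at random, and let $S$ be the set of predecessors of $i$. The fraction in (1) is the probability of a given $S$, so $\mathrm{Sh}_i(v)$ is the expectation of $v(S\cup\{i\})-v(S)$. This difference vanishes if $i\notin F$. If $i\in F$, it is unchanged when $S$ is replaced by $S\cap F$. That is the set of predecessors of $i$ in the induced order on $F$, which is again uniform. ∎

### 2.2 SHAP values for decision trees

Consider a full binary tree of depth $D\ge1$. Its $2^D-1$ split nodes lie on levels $1,\dots,D$, with the root on level $1$. A split node $n$ has a level $d(n)$, a feature index $j_n\in[M]$ and a threshold $t_n$. A leaf $\ell$ has a weight $w_\ell$. Every node $n$ has a *cover* $c_n$, the number of training samples that reach it.

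Fix a sample $x\in\mathbb R^M$. It goes left at $n$ if $x_{j_n}<t_n$, and right otherwise. For a child $m$ of $n$, put

$$o_m=\mathbf 1[\text{the test at }n\text{ sends }x\text{ to }m],\qquad z_m=c_m/c_n .$$

For $S\subseteq[M]$, define

$$G_S(\ell)=w_\ell,\qquad G_S(n)=\sum_{m\text{ child of }n}(j_n\in S\ ?\ o_m:z_m)\,G_S(m).\tag{2}$$

This is the recursion [JV23, (5)]. The (path-dependent) *SHAP values* are $\phi_i(x)=\mathrm{Sh}_i(v)$, where $v(S)=G_S(\mathrm{root})$. For an ensemble, one adds the values of the trees, with any learning rate absorbed into the leaf weights.

Let $n_1,\dots,n_D,n_{D+1}=\ell$ be the path from the root to a leaf $\ell$. Unrolling (2) gives

$$v=\sum_\ell w_\ell W_\ell,\qquad W_\ell(S)=\prod_{d=1}^D\bigl(j_{n_d}\in S\ ?\ o_{n_{d+1}}:z_{n_{d+1}}\bigr).\tag{3}$$

*Remark 1.* When a child has cover $0$, the coefficients $o_m,z_m$ are defined as in Section 3.3 instead. Equation (3) and Theorem 1 hold for arbitrary real coefficients.

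### 2.3 Secure Multiparty Computation

The parameters $T,M,D$ are public. The sample, feature indices, thresholds, weights and covers are secret shared. Feature indices are written with $B=\lceil\log_2(M+1)\rceil$ bits. If they arrive in arithmetic shares, one conversion per split node supplies the bits.

An algorithm is *data-oblivious* if its sequence of operations, and the locations of their operands, depend only on $T,M,D$. Our operations are addition (including subtraction), multiplication, comparison and division, all treated as exact. Bits are the numbers $0$ and $1$, so that a choice governed by a secret bit $a$ is computed as $(a\ ?\ y:y')=y'+a(y-y')$.

As in [JV23], we assume a framework such as `Manticore` [BCD+23] that performs these operations on shares, securely against semi-honest coalitions of all but one party. An oblivious algorithm that opens no value is a fixed sequence of calls to these protocols, so it inherits their security by sequential composition [Can00].

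## 3 Privacy-Preserving SHAP Values by Relabelling

### 3.1 Notations

The *label* $\kappa(n)\in[D]$ of a split node $n$ is the smallest level at which the path from the root to $n$, including $n$, tests the feature $j_n$.

We attach games on $[D]$ to the nodes. For $R\subseteq[D]$ and a child $m$ of $n$, set

$$g_{\mathrm{root}}(R)=1,\qquad g_m(R)=g_n(R)\cdot\bigl(\kappa(n)\in R\ ?\ o_m:z_m\bigr).\tag{4}$$

Thus $g_\ell$ is the product in (3) with labels in place of features. For a leaf $\ell$ and a split node $n$, set

$$h_\ell=w_\ell\,g_\ell,\qquad h_n=h_{n_{\mathrm{left}}}+h_{n_{\mathrm{right}}}.\tag{5}$$

Thus $h_n$ is the sum of $w_\ell g_\ell$ over the leaves below $n$. Finally, $\mathbf b_n\in\{0,1\}^M$ is the vector whose only nonzero entry is at position $j_n$.

### 3.2 The algorithm

**Theorem 1.** *For every feature $i\in[M]$,*

$$\phi_i(x)=\sum_{n:\ j_n=i}\mathrm{Sh}_{d(n)}(h_n).\tag{6}$$

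*Proof.* Fix a leaf $\ell$ with path $n_1,\dots,n_D,\ell$. Let $F\subseteq[M]$ be the set of features on this path and $K\subseteq[D]$ its set of labels. Then $F$ carries $W_\ell$ and $K$ carries $g_\ell$.

The set $K$ consists of the levels at which the path meets a new feature. Hence $d\mapsto j_{n_d}$ is a bijection from $K$ to $F$, and it sends the label of each split node on the path to the feature of that node. Under this bijection, $g_\ell|_K$ and $W_\ell|_F$ are the same game.

Lemma 1, applied to both games, gives $\mathrm{Sh}_d(g_\ell)=\mathrm{Sh}_{j_{n_d}}(W_\ell)$ for $d\in K$. It also shows that the levels outside $K$ and the features outside $F$ have value $0$. Therefore, for every $i\in[M]$,

$$\mathrm{Sh}_i(W_\ell)=\sum_{d:\ j_{n_d}=i}\mathrm{Sh}_d(g_\ell).$$

Multiply by $w_\ell$ and sum over the leaves. By (3), the left side becomes $\phi_i(x)$. On the right, the terms with $n_d=n$ come from the leaves below $n$, and they add up to $\mathrm{Sh}_{d(n)}(h_n)$. ∎

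*Remark 2.* A label may stand for different features in different subtrees. This does no harm, because $h_n$ contains only the leaves below $n$.

#### 3.2.1 Computing selectors and labels

**Lemma 2.** *For a split node $n$, the vector $\mathbf b_n$ and the $2^D$ bits $\mathbf 1[\kappa(n)\in R]$, $R\subseteq[D]$, can be computed obliviously with $O(M+DB+2^D)$ additions and multiplications.*

*Proof.* For $\mathbf b_n$, use the usual binary decoder. Start from the list $(1)$. For each bit $a$ of $j_n$, from the most significant down, replace every entry $y$ by the two entries $y-ya$ and $ya$. The final list has length $2^B\le 2M$. Indexed from $0$, it is the indicator of $j_n$.

Let $n_1,\dots,n_d=n$ be the path to $n$. For $k\le d$, the bit $e_k=\mathbf 1[j_{n_k}=j_n]$ is the product of $1-(a-a')^2$ over the $B$ pairs of corresponding bits $a,a'$. The label is the least $k$ with $e_k=1$, so

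$$\mathbf 1[\kappa(n)=k]=e_k\prod_{k'<k}(1-e_{k'})\qquad(k\le d).$$

A running product gives all these bits, and they are $0$ for $k>d$. Their sum over $k\in R$ is $\mathbf 1[\kappa(n)\in R]$. Each nonempty $R$ costs one addition, starting from the sum for $R\setminus\{\max R\}$. ∎

#### 3.2.2 Putting everything together

Store each game on $[D]$ as the table of its $2^D$ values. For each tree:

1. At every split node $n$, apply Lemma 2 and compute $x_{j_n}=\langle\mathbf b_n,x\rangle$. Then compute $o_m,z_m$ for the two children by (7) below.
2. Compute the tables $g_m$ by (4), from the root down.
3. Compute the tables $h_n$ by (5), from the leaves up.
4. Add $\sum_n\mathrm{Sh}_{d(n)}(h_n)\,\mathbf b_n$ to the output, which is initially $0$. Here $n$ runs over the split nodes, and $\mathrm{Sh}$ is evaluated by (1) with $N=[D]$.

**Theorem 2.** *Let a sample $x$ and an ensemble of $T$ full binary trees of depth $D$ on $M$ features be secret shared as in Section 2.3, with nodes of cover $0$ allowed. The algorithm above is data-oblivious and computes secret shares of $\phi_1(x),\dots,\phi_M(x)$. It uses $O(T\widetilde M2^D)$ additions and multiplications and $O(T2^D)$ comparisons, divisions and index conversions, where $\widetilde M=\max(M,2^D)$.*

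*Proof.* The $i$th entry of the vector in Step 4 is the right side of (6), so the output is correct by Theorem 1. Every loop runs over a public set, and no value is opened. The choice in (4) is made arithmetically with the bits of Lemma 2. The level $d(n)$ is public, so $\mathrm{Sh}_{d(n)}$ is a linear form with public coefficients. The operations are counted in Section 4. ∎

### 3.3 The 0-cover case

For trees with nodes of cover $0$, the game is defined in [JV23, (15)] by the following rule at a split node $n$. If the left child has cover $0$, go right. Otherwise, if the right child has cover $0$, go left. In the remaining case, use the ordinary recursion.

This rule is again of the form (2). Let $\beta=\mathbf 1[x_{j_n}<t_n]$, $\lambda=\mathbf 1[c_{n_{\mathrm{left}}}=0]$ and $\rho=\mathbf 1[c_{n_{\mathrm{right}}}=0]$, and put

$$\begin{aligned}o_{n_{\mathrm{left}}}&=(1-\lambda)\,(\rho\ ?\ 1:\beta), & o_{n_{\mathrm{right}}}&=1-o_{n_{\mathrm{left}}},\\ z_{n_{\mathrm{left}}}&=c_{n_{\mathrm{left}}}/(c_n+\lambda), & z_{n_{\mathrm{right}}}&=1-z_{n_{\mathrm{left}}}.\end{aligned}\tag{7}$$

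Since $c_n=c_{n_{\mathrm{left}}}+c_{n_{\mathrm{right}}}$, the pair $(o_{n_{\mathrm{left}}},z_{n_{\mathrm{left}}})$ equals $(0,0)$, $(1,1)$ and $(\beta,c_{n_{\mathrm{left}}}/c_n)$ in the three cases, as required. The denominator is never zero.

### 3.4 The identity of Jetchev and Vuille

The theorem of [JV23] presents the shared output as a particular sum. Our algorithm does not need its individual factors, but the identity follows from Lemma 1 as well.

As in [JV23, §3.2], suppose that all covers are positive. Let $\mathcal F_\ell$ be the set of features on the path to $\ell$, and let $\mathcal R_\ell\supseteq\mathcal F_\ell$ be a set of $D$ features. Put

$$C_{\ell,S}=\begin{cases}\dfrac{|S|!\,(|\mathcal F_\ell|-1-|S|)!}{|\mathcal F_\ell|!}&\text{if }S\subsetneq\mathcal F_\ell,\\[2mm] 0&\text{otherwise,}\end{cases}\qquad t_{\ell,i}=\Bigl(\prod_{d:\ j_{n_d}=i}\frac{o_{n_{d+1}}}{z_{n_{d+1}}}\Bigr)-1 .$$

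Equation (14) of [JV23] is the following statement, with the subsets $S$ listed in a particular order.

**Corollary 1.** *With these assumptions,*

$$\phi_i(x)=\sum_\ell\Bigl(\sum_{S\subseteq\mathcal R_\ell}\mathbf 1[i\notin S]\;C_{\ell,S}\,W_\ell(S)\Bigr)\,t_{\ell,i}\,w_\ell .$$

*Proof.* By (3), it suffices to show that the coefficient of $w_\ell$ is $\mathrm{Sh}_i(W_\ell)$. If $i\notin\mathcal F_\ell$, both vanish. Otherwise only the sets $S\subseteq\mathcal F_\ell\setminus\{i\}$ contribute, and for them $W_\ell(S)\,t_{\ell,i}=W_\ell(S\cup\{i\})-W_\ell(S)$. The coefficient is then (1) for the game $W_\ell|_{\mathcal F_\ell}$, and Lemma 1 applies. ∎

## 4 Complexity Analysis

A tree has fewer than $2^{D+1}$ nodes. The numbers of additions and multiplications at one node are as follows.

| Step | Computation | Cost per node |
|---|---|---|
| 1 | Lemma 2, $x_{j_n}$ and (7) | $O(M+DB+2^D)$ |
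| 2 | the table $g_m$ | $O(2^D)$ |
| 3 | the table $h_n$ | $O(2^D)$ |
| 4 | $\mathrm{Sh}_{d(n)}(h_n)\,\mathbf b_n$ | $O(2^D+M)$ |

Both $D$ and $B$ are $O(\log\widetilde M)$, so $DB=O(\widetilde M)$ and every row is $O(\widetilde M)$. The ensemble therefore costs

$$O(T\widetilde M2^D)$$

additions and multiplications. Each split node also needs three comparisons, one division and at most one index conversion. This completes the proof of Theorem 2.

*Remark 3.* Relabelling can be combined with quadrature when $2^D$ is large, at the cost of a longer proof. Write $g_\ell(R)=\prod_{k\in R}O_k\prod_{k\notin R}Z_k$, where $O_k=\prod_d(\kappa(n_d)=k\ ?\ o_{n_{d+1}}:1)$ and $Z_k$ is defined likewise from $z$. For such a game, [MRS+26, §4] gives

$$\mathrm{Sh}_k(g_\ell)=(O_k-Z_k)\sum_q\omega_q\prod_{k'\ne k}\bigl(\tau_qO_{k'}+(1-\tau_q)Z_{k'}\bigr),$$

where $(\tau_q,\omega_q)$ is the Gauss–Legendre rule on $[0,1]$ with $\lceil D/2\rceil$ nodes. With prefix and suffix products, all $D$ values of a leaf cost $O(D^2)$ operations, and they determine the terms of (6) by linearity. The tables are no longer needed. Since $DB\le D^2+B^2=O(D^2+M)$, the number of additions and multiplications becomes $O(T(M+D^2)2^D)$.

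## 5 Conclusion

The `XorSHAP` theorem follows from one observation: after each feature is renamed by the level of its first occurrence, every leaf plays a game on the same $D$ public players, with unchanged Shapley values. Evaluating the definition on these players is oblivious and uses $O(T\widetilde M2^D)$ additions and multiplications.

Our bounds count operations in exact arithmetic. We have not implemented the algorithm, and we make no claim about running times or fixed-point rounding errors.
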